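\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact Minimax Regret of Incremental Online Learning with Forward Regularization under Unequal Batches and Late Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a batch stream, the forward-regularized learner (-F) of a randomized neural network has regret at most $\frac12\bar Y^2b\Lambda$, where $\bar Y$ bounds the labels, $b$ is the largest batch size, and $\Lambda$ bounds the log-determinant of the features. This estimate charges every batch as if it were the largest, and it does not cover labels that arrive late. We replace $b\Lambda$ by
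\[
\Phi(\Lambda)=\max\Big\{\sum_i\big(1-e^{-\sum_{t\in I_i}u_t}\big):\ u\geqslant0,\ \sum_tu_t\leqslant\Lambda\Big\},
\]
where $I_i$ is the interval during which sample $i$ waits for its label. For every sequence of batch sizes, bounded labels, and at least two features, the minimax regret equals $\frac12\bar Y^2\Phi(\Lambda)$, and -F attains it without tuning. For every known schedule of delays, a new forward learner that lends out shares of its sufficient statistics satisfies the same bound. The bound is again the exact minimax regret when each label is within $\bar Y$ of a supplied guess in conditional root mean square. Without guesses and with bounded labels, the leading constant remains sharp as the width, the number of outputs, and the feature scale grow at suitable rates.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{andomized} neural networks (Randomized NN) keep their hidden weights fixed and train only linear output layers. They can therefore absorb a data stream recursively, and their performance can be analyzed without statistical assumptions. Wang, Hu, Li, Al-Ali, and Suganthan \cite{wang} built an incremental online learning (IOL) framework on this property for the ensemble deep random vector functional link network (edRVFL). Their main result concerns forward regularization (-F), which uses the features of a batch before its labels are available. For $T$ batches of size $b$, $p$ features with entries bounded by $\bar D$, labels bounded by $\bar Y$, and penalty $\lambda$, it states \cite[Theorem 5]{wang}
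\begin{equation}\label{old}
\Reg\leqslant\frac12\bar Y^2\,b\,p\ln\Big(1+\frac{Tb\bar D^2}{\lambda}\Big).
\end{equation}
That theorem also displays a smaller expression, which Remark \ref{rem:false} shows to be invalid.

Three \textit{gaps} remain after (\ref{old}). (1) \emph{Unequal batches.} Variable sizes are handled by substituting the largest one for $b$ \cite[Corollary 1]{wang}, so a single large batch inflates the whole bound. (2) \emph{Late labels.} Slow labeling is the motivation for -F, yet (\ref{old}) requires each batch to be labeled before the next one is predicted. The direct extension of -F can suffer polynomial regret because of one late label (Remark \ref{rem:naive}). (3) \emph{Optimality.} Existing guarantees for regression with delays depend on summaries such as the largest delay, the total delay, or the largest backlog \cite{qiu,joulani}. They do not identify the best regret attainable on a given schedule.

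We address all three with one quantity, the coverage function $\Phi$ of the schedule. The results are the following.
\begin{enumerate}
\item On every batch stream, -F has regret at most $\frac12\bar Y^2\Phi(\Lambda)$, where $\Phi$ has a water-filling form (Theorem \ref{thm1}). This is strictly smaller than (\ref{old}), and it can be smaller by a factor of order $\Lambda/\ln\Lambda$. No learner has a better guarantee under the same log-determinant bound (Theorem \ref{thm3}).
\item For arbitrary overlapping delays, we introduce a lending forward learner (-LF) that attains $\frac12\bar Y^2\Phi(\Lambda)$ with no constant factor and no additive term (Theorem \ref{thm2}).
\item For every schedule, we construct a stream on which no learner does better. Hence $\frac12\bar Y^2\Phi(\Lambda)$ is the exact value of the game under a second-moment condition on the labels (Theorem \ref{thm4}).
\item In the parameters of (\ref{old}), the leading constant is asymptotically sharp, with explicit error terms (Theorem \ref{thm5} and Corollary \ref{cor2}).
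\end{enumerate}

Sections II and III review earlier work and set up the problem. Section IV states the algorithm and the bounds, Section V evaluates them on examples, and Section VI concludes. The longer proofs are collected in the Supplemental Materials.

\section{Related Work}

\textbf{Forward regularization.} For $b=1$, the learner -F and the bound (\ref{old}) are due to Vovk \cite{vovk} and to Azoury and Warmuth \cite{aw}. A matrix-valued version appears in \cite{foster}, and a version with arbitrary guesses of the next label in \cite{jc}. The coefficient of $\ln T$ is known to be optimal \cite{vovk,gaillard}. Exact minimax strategies are known for single samples with immediate labels, under conditions on the design \cite{bartlett,malek}.

\textbf{Batches and delays.} Weinberger and Ordentlich \cite{wo} treated a constant delay with parallel copies of a learner, and proved a converse by repeating each sample over a block. Joulani et al.\ \cite{joulani} extended the parallel copies to arbitrary delays. This multiplies a logarithmic regret by the largest number of waiting samples. For mixable losses on batches, the total-loss bounds of \cite{packs} carry the largest batch size. For regression on $n$ samples, Qiu et al.\ \cite{qiu} proved a bound of order $\min\{d_{\max}p\ln n,\sqrt{d_{\rm tot}}\}+p\ln n$, where $d_{\max}$ and $d_{\rm tot}$ are the largest and the total delay. Thune et al.\ \cite{thune} reduced the effect of long delays in bandits by skipping them.

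\textbf{Regret on a given schedule.} Qiao and Wu \cite{qiao} showed that the Euclidean norm of the batch sizes determines the order of the regret for Lipschitz convex losses. Gatmiry and Schneider \cite{gs} characterized, up to a constant factor, the regret of the experts problem on transitive feedback graphs by a convex program. These works are the closest in aim. We treat the squared loss with unbounded weights and obtain equalities.

\textbf{Sources of the techniques.} Lending statistics to waiting samples is a fractional form of the parallel copies of \cite{wo,joulani}, and it resembles the bookkeeping of Banker mirror descent \cite{banker}. Assigning to each round an interval of a common Brownian motion is an idea of \cite{gs}. Lower bounds that combine symmetric noise with adaptively chosen features appear in \cite{lattimore,chen}. What we add is the function $\Phi$, together with a learner and an adversary that are both read off its optimality conditions and meet exactly.

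\section{Preliminary}

\subsection{Streams with late labels}

Fix one layer of an edRVFL with $N$ nodes and $k$ inputs. It maps sample $i\in\{1,\dots,n\}$ to a feature vector $x_i\in\R^p$, where $p=N+k$. As in the regret analysis of \cite{wang}, these vectors are treated as arbitrary. The label is $y_i\in\R^m$. All norms are Euclidean or Frobenius.

Time is divided into slots $1,\dots,T$. Sample $i$ appears in slot $s_i$, and its label is revealed at the end of slot $r_i$, with $s_i\leqslant r_i\leqslant T$. The intervals $I_i=\{s_i,\dots,r_i\}$ form the \emph{schedule}. In each slot the learner sees the new features and outputs a prediction $\hat y_i$ for each of them. We write $\sigma$ for the largest number of intervals that contain one slot. A \emph{batch stream} has $r_i=s_i$ for all $i$, with $b_t\geqslant1$ samples in slot $t$.

The forward term needs a guess $\tilde y_i$ of the unknown label. Following \cite{jc}, we let the guess arrive together with $x_i$. The setting of (\ref{old}) is $\tilde y_i=0$ and $m=1$. We consider two conditions on the labels:
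\begin{itemize}
\item[(B)] $\|y_i-\tilde y_i\|\leqslant\bar Y$ for all $i$.
\item[(M)] $\E[\|y_i-\tilde y_i\|^2\mid\mathcal F_{s_i}]\leqslant\bar Y^2$ for all $i$.
\end{itemize}
Here the stream may be random, and $\mathcal F_t$ is generated by the data shown before the predictions of slot $t$. Condition (B) implies (M).

For $\lambda>0$, written $\lambda_ls$ in \cite{wang}, the regret to the offline expert and the log-determinant of the stream are
\begin{align}
\Reg&=\frac12\sum_{i}\|\hat y_i-y_i\|^2-\frac12\min_{\beta\in\R^{p\times m}}\Big(\lambda\|\beta\|^2+\sum_i\|\beta^\top x_i-y_i\|^2\Big),\\
\Lambda_T&=\ln\det\Big(I+\lambda^{-1}\sum_ix_ix_i^\top\Big).
\end{align}
If $\sum_i\|x_i\|^2\leqslant np\bar D^2$, and in particular if all entries are bounded by $\bar D$, the AM--GM inequality gives
\begin{equation}\label{ell}
\Lambda_T\leqslant p\ell,\qquad \ell:=\ln(1+n\bar D^2/\lambda).
\end{equation}
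By Jensen's inequality, $\E\sum_i\|x_i\|^2\leqslant np\bar D^2$ likewise gives $\E\Lambda_T\leqslant p\ell$.

The \emph{minimax regret with budget} $\Lambda$ is the infimum over learners of the supremum of $\E\Reg$ over streams that satisfy the stated label condition and $\E\Lambda_T\leqslant\Lambda$. Learners may randomize and may know the schedule and all parameters.

\subsection{Coverage function}

\begin{definition}{\bf Coverage function.}
For $u\in[0,\infty)^T$ let $u(I)=\sum_{t\in I}u_t$, and define
\begin{equation}\label{phi}
\Phi(\Lambda)=\max\Big\{\sum_{i=1}^n\big(1-e^{-u(I_i)}\big):\ \sum_{t=1}^Tu_t\leqslant\Lambda\Big\}.
\end{equation}
\end{definition}

Thus $\Phi(\Lambda)$ is the largest expected number of waiting intervals hit by a Poisson process of total mass $\Lambda$. It is the value of a concave program, so it is concave and nondecreasing. Since $\Phi(0)=0$,
\begin{equation}\label{scale}
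\Phi(c\Lambda)\geqslant c\,\Phi(\Lambda)\qquad(0\leqslant c\leqslant1).
\end{equation}
Let $\psi(w)=1-w+w\ln w$. The tangent to the concave function $1-e^{-v}$ at $v=-\ln w$ gives
\begin{equation}\label{tangent}
1-e^{-v}\leqslant\psi(w)+wv\qquad(v\in\R,\ w>0).
\end{equation}

\begin{lemma}{\bf Optimal shares.}\label{lem1}
Let $\Lambda>0$ and let $u^*$ attain (\ref{phi}). Put $w_i=e^{-u^*(I_i)}$ and $\tau=\max_t\sum_{i:t\in I_i}w_i$. Then $\sum_tu_t^*=\Lambda$, and
\begin{align}
&\sum_{i:t\in I_i}w_i=\tau\quad\text{whenever }u_t^*>0,\label{kkt}\\
&\Phi(\Lambda)=\tau\Lambda+\sum_i\psi(w_i).\label{dual}
\end{align}
On a batch stream, $u_t^*=(\ln(b_t/\tau))_+$, where $a_+=\max\{a,0\}$. Consequently
\begin{equation}\label{water}
\Phi(\Lambda)=\sum_t(b_t-\tau)_+,\qquad\text{where }\sum_t\big(\ln(b_t/\tau)\big)_+=\Lambda.
\end{equation}
\end{lemma}

\subsection{One forward step}

The next lemma is the standard one-step identity for -F \cite{vovk,aw}, written for blocks. We keep the factor $1-e^{-v}$, which is usually relaxed to $v$.

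\begin{lemma}{\bf Cost of a forward step.}\label{lem2}
Let $J(\beta)=\min J+\tr((\beta-\bar\beta)^\top A(\beta-\bar\beta))$ with $A\succ0$. For $D\in\R^{b\times p}$ and $Y,\tilde Y\in\R^{b\times m}$, set
\[
\hat Y=D\arg\min_\beta\big(J(\beta)+\|D\beta-\tilde Y\|^2\big),\qquad J_+(\beta)=J(\beta)+\|D\beta-Y\|^2,
\]
\[
H=D(A+D^\top D)^{-1}D^\top,\qquad v=\ln\det(A+D^\top D)-\ln\det A.
\]
Then $\det(I-H)=e^{-v}$, and
\begin{align}
\min J_+-\min J&=\langle Y-D\bar\beta,(I-H)(Y-D\bar\beta)\rangle,\label{incr}\\
\|\hat Y-Y\|^2&\leqslant\min J_+-\min J+(1-e^{-v})\|Y-\tilde Y\|^2.\label{step}
\end{align}
\end{lemma}

Both lemmas are proved in Supplemental Materials A.

\section{Methodology}

We first sharpen the bound for -F on batch streams and then extend it to all schedules with a new learner. The lower bounds follow, and the section ends with corollaries and remarks.

\subsection{Regret of -F on batch streams}

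Let $D_t$, $Y_t$, and $\tilde Y_t$ have the features, labels, and guesses of slot $t$ as their rows. The learner -F predicts $D_t\beta_t^f$, where
\begin{equation}\label{F}
\beta_t^f=\arg\min_\beta\ \lambda\|\beta\|^2+\sum_{s<t}\|D_s\beta-Y_s\|^2+\|D_t\beta-\tilde Y_t\|^2.
\end{equation}
For zero guesses this is the learner analyzed in \cite[Theorem 5]{wang}.

\begin{theorem}\label{thm1}
On every batch stream satisfying (B), the learner -F has
\[
\Reg\leqslant\tfrac12\bar Y^2\,\Phi(\Lambda_T),
\]
with $\Phi$ given by (\ref{water}). For equal batch sizes, $\Phi(\Lambda_T)=bT(1-e^{-\Lambda_T/T})$.
\end{theorem}
\noindent{\bf Proof.} Given in Supplemental Materials B. The learner needs no knowledge of $\bar Y$, $\Lambda_T$, or future batch sizes.

\subsection{A lending forward learner for late labels}

When intervals overlap, several samples rely on the same past information before any of their labels is known. Algorithm \ref{alg} divides that information among them. A pool of mass $\tau$ holds the sufficient statistics. Sample $i$ borrows a share of mass $w_i$ and is predicted by one forward step on that share alone. When its label arrives, the share is returned with the new observation added. A small share pulls the prediction toward the guess and leaves more of the pool to other samples.

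\begin{algorithm}[htb]
\caption{IOL process of one layer using lending forward (-LF).}\label{alg}
\begin{algorithmic}
\REQUIRE $\lambda>0$, mass $\tau$, shares $w_i>0$ with $\sum_{i:t\in I_i}w_i\leqslant\tau$ for every $t$
\STATE Initialize the pool $(\mu,A,S)\leftarrow(\tau,\lambda I,0)$
\FOR{$t=1,\dots,T$}
\FOR{each $i$ with $s_i=t$}
\STATE Lend $(A_i,S_i)\leftarrow(w_i/\mu)(A,S)$, then set $(\mu,A,S)\leftarrow(\mu-w_i,\ A-A_i,\ S-S_i)$
\STATE Predict $\hat y_i=\beta_i^\top x_i$ with $\beta_i=(A_i+x_ix_i^\top)^{-1}(S_i+x_i\tilde y_i^\top)$
\ENDFOR
\FOR{each $i$ with $r_i=t$}
\STATE Observe $y_i$ and set $(\mu,A,S)\leftarrow(\mu+w_i,\ A+A_i+x_ix_i^\top,\ S+S_i+x_iy_i^\top)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The condition on the shares ensures $\mu\geqslant w_i$ at every loan. The algorithm uses $\mathcal O(p^2(p+m))$ time per sample and $\mathcal O(\sigma p(p+m))$ memory for its statistics. It never revisits a labeled sample.

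\begin{theorem}\label{thm2}
For every schedule and every stream satisfying (B), the learner -LF has
\begin{equation}\label{general}
\Reg\leqslant\tfrac12\bar Y^2\Big(\tau\Lambda_T+\sum_i\psi(w_i)\Big).
\end{equation}
Under (M), the inequality holds with expectations on both sides. With the shares of Lemma \ref{lem1} for a budget $\Lambda$, the right side equals
\[
\tfrac12\bar Y^2\big(\Phi(\Lambda)+\tau(\Lambda_T-\Lambda)\big).
\]
In particular, the minimax regret with budget $\Lambda$ is at most $\frac12\bar Y^2\Phi(\Lambda)$ under either condition.
\end{theorem}
\noindent{\bf Proof.} Given in Supplemental Materials C.

\subsection{Matching lower bounds}

Call $u$ \emph{separated} if no interval $I_i$ contains two slots with $u_t>0$. On a batch stream every $u$ is separated.

\begin{theorem}\label{thm3}
Let $p\geqslant2$ and $\Lambda>0$, and suppose that (\ref{phi}) has a separated maximizer. There is a random stream with zero guesses, $\|y_i\|\leqslant\bar Y$, and $\Lambda_T=\Lambda$ on which every learner has $\E\Reg\geqslant\frac12\bar Y^2\Phi(\Lambda)$.

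In particular, on batch streams the minimax regret under (B) equals $\frac12\bar Y^2\Phi(\Lambda)$. The learner -F attains it for all budgets and all sequences of batch sizes simultaneously.
\end{theorem}
\noindent{\bf Proof.} Given in Supplemental Materials D.

This construction repeats one sample over a block, which does not suffice for overlapping intervals. For the schedule $\{1\},\{2\},\{1,2\}$ and $\Lambda=\ln4$, we have $\Phi(\Lambda)=7/4$. Attaching the third sample to either slot gives batches of sizes $2$ and $1$, whose value is only $3-\sqrt2$. The next theorem closes this gap. Define
\[
\gamma_m=(\E\|\xi\|)^2,\qquad\xi\sim\mathcal N(0,I/m)\text{ in }\R^m.
\]
Then $\gamma_1=2/\pi$, and H\"older's inequality gives $\gamma_m\geqslant1/\E\|\xi\|^4=m/(m+2)$.

\begin{theorem}\label{thm4}
For every schedule, all $p,m\geqslant1$, and all $\lambda,\Lambda>0$, the minimax regret with budget $\Lambda$ under (M) is exactly
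\[
\tfrac12\bar Y^2\,\Phi(\Lambda).
\]
Under (B) it lies between $\gamma_m$ times this value and this value. The lower bounds hold for deterministic features that are announced in advance and satisfy $\Lambda_T=\Lambda$.
\end{theorem}
\noindent{\bf Proof.} Given in Supplemental Materials E.

The stream in Theorem \ref{thm4} uses nonzero guesses and spends the whole budget in one direction. Both can be avoided at a small relative cost, which returns us to the parameters of (\ref{old}).

\begin{theorem}\label{thm5}
Let $\ell=\ln(1+n\bar D^2/\lambda)\geqslant2$, and suppose that
\[
\varepsilon:=\frac{m+1}{p}+\frac{3+\ln\ell}{\ell}<1.
\]
For every schedule there is a random stream with zero guesses, satisfying (M) and $\E\sum_i\|x_i\|^2\leqslant np\bar D^2$, on which every learner has
\[
\E\Reg\geqslant(1-\varepsilon)\,\tfrac12\bar Y^2\,\Phi(p\ell).
\]
The same holds under (B) with the additional factor $\gamma_m$. On all such streams, -LF with budget $p\ell$ has $\E\Reg\leqslant\frac12\bar Y^2\Phi(p\ell)$.
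\end{theorem}
\noindent{\bf Proof.} Given in Supplemental Materials F. The error $\varepsilon$ does not depend on the intervals $I_i$.

\subsection{Corollaries and remarks}

\begin{corollary}\label{cor1}
Let $\Lambda>0$. For a set $K$ of samples, let $\sigma_K$ be the largest number of samples outside $K$ that wait in one slot. Then
\begin{equation}\label{compare}
\Phi(\Lambda)\leqslant n(1-e^{-\sigma\Lambda/n})<\min\{n,\sigma\Lambda\},\qquad
\Phi(\Lambda)\leqslant|K|+\sigma_K\Lambda.
\end{equation}
With one sample per slot and $d_{\rm tot}=\sum_i(r_i-s_i)$, also $\Phi(\Lambda)\leqslant\Lambda+2\sqrt{\Lambda d_{\rm tot}}$.
\end{corollary}
\noindent{\bf Proof.} The first bound follows from $\sum_iu(I_i)\leqslant\sigma\Lambda$ and Jensen's inequality. For the second, bound each term of (\ref{phi}) by $1$ on $K$ and by $u(I_i)$ outside $K$. For the last, let $K$ consist of the samples with $r_i-s_i>\delta:=\sqrt{d_{\rm tot}/\Lambda}$. Then $|K|\leqslant\sqrt{\Lambda d_{\rm tot}}$ and $\sigma_K\leqslant\delta+1$. \hfill$\blacksquare$

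Taking $\sigma=b$ and $\Lambda=p\ell$ shows that Theorem \ref{thm1} strictly improves (\ref{old}). With one sample per slot we have $\sigma\leqslant d_{\max}+1$. For a known schedule, Theorem \ref{thm2} therefore also improves the parallel-copy bound $\frac12\bar Y^2\sigma\Lambda$ and the logarithmic branch of \cite{qiu}. The square-root branch of \cite{qiu} is dimension-free and uses a bound on each $\|x_i\|$. We do not claim to imply it.

\begin{corollary}\label{cor2}
Let $p\geqslant2$, $m=1$, and $\ell\geqslant2$, and fix any batch sizes. In each case below there is a random batch stream with zero guesses and $|y_i|\leqslant\bar Y$ on which every learner has $\E\Reg\geqslant(1-\varepsilon)\frac12\bar Y^2\Phi(p\ell)$.
\begin{itemize}
\item[(i)] $\sum_i\|x_i\|^2\leqslant np\bar D^2$ on every path, and $\varepsilon=1/p+(1+\ln\ell)/\ell$.
\item[(ii)] Every feature entry is bounded by $\bar D$, and $\varepsilon=1/p+(1+\ln(T\ell))/\ell$.
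\end{itemize}
\end{corollary}
\noindent{\bf Proof.} Given in Supplemental Materials G. Case (ii) uses the hypotheses of (\ref{old}).

\begin{rem}\label{rem:false}
With $c=b\bar D^2/\lambda$, the first inequality of \cite[Theorem 5]{wang} asserts
\[
\Reg\leqslant\tfrac12\bar Y^2bp\Big(\ln(1+Tc)-\ln\Big(1+\frac{(T-1)c}{1+2c}\Big)\Big).
\]
The right side is at most $\frac12\bar Y^2bp\ln(1+2c)$ for all $T$, and the assertion is false. Let all features equal one vector $x\neq0$, and let the labels be $\bar Y$ in odd slots and $-\bar Y$ in even slots. Then -F predicts $0$ in odd slots and $\bar Y/(t+a)$ in even slots, where $a=\lambda/(b\|x\|^2)$. All predictions lie in $[-\bar Y,\bar Y]$. Comparison with $\beta=0$ gives
\[
\Reg\geqslant b\bar Y^2\sum_{t\leqslant T,\ t\text{ even}}\frac1{t+a}\longrightarrow\infty.
\]
Our proofs do not use that inequality, and Theorem \ref{thm1} establishes (\ref{old}) independently.
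\end{rem}

\begin{rem}\label{rem:naive}
One cannot replace -LF by keeping all unlabeled samples in the forward term of (\ref{F}). Take $p=m=\lambda=1$, zero guesses, and all labels equal to $1$. One sample has feature $1$ and waits from slot $1$ to slot $T$. Each slot also has a sample with feature $T^{-1/2}$ that is labeled at once.

The modified -F predicts $0$ on the long sample and $(t-1)/(2T+t)$ on the short sample of slot $t$. Its total squared error is
\[
1+\sum_{t=1}^T\frac{(2T+1)^2}{(2T+t)^2}\geqslant1+\frac{T(2T+1)}{3T+1}\geqslant1+\frac{2T}3.
\]
The penalized offline minimum is $T+1-(1+\sqrt T)^2/3$, so $\Reg\geqslant\sqrt T/3$. Here $\Lambda_T=\ln3$, and -LF with $w_i=1$ and $\tau=2$ has $\Reg\leqslant\ln3$.
\end{rem}

\begin{rem}\label{rem:scope}
The results have three limits. First, the optimal shares of -LF require the schedule and the budget in advance, although (\ref{general}) holds for any feasible shares. Second, under (B) and without a separated maximizer, the value is determined only within the factor $\gamma_m$. Third, under an entrywise feature bound, Corollary \ref{cor2} gives a sharp constant only when $p,\ell\to\infty$ and $\ln T=o(\ell)$.
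\end{rem}

\section{Worked Examples}

The comparisons in this section are analytic. Table \ref{tab} lists the coefficient of $\frac12\bar Y^2$ on four schedules. The earlier bound is $\sigma\Lambda$, which comes from \cite{wang} for batch streams and from parallel copies \cite{joulani} otherwise.

\begin{table}[htb]
\centering
\caption{Earlier bound and coverage function}\label{tab}
\begin{tabular}{lcc}
\toprule
Schedule & $\sigma\Lambda$ & $\Phi(\Lambda)$\\
\midrule
Equal batches of size $b$ & $b\Lambda$ & $bT(1-e^{-\Lambda/T})$\\
Equal batches, labels $\delta$ slots late (capped at $T$), $\delta+1$ divides $T$ & $b(\delta+1)\Lambda$ & $bT(1-e^{-(\delta+1)\Lambda/T})$\\
Batch sizes $\lfloor B/t\rfloor$ in any order, integer $B\geqslant T$, $\Lambda\geqslant1$ & $B\Lambda$ & at most $B(2+\ln\Lambda)$\\
One prompt label per slot, and $q$ samples that wait throughout & $(q+1)\Lambda$ & $q(1-e^{-\Lambda})+T(1-e^{-\Lambda/T})$\\
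\bottomrule
\end{tabular}
\end{table}

The first and last rows follow by spreading $u$ uniformly. In the second row, spreading $u$ uniformly over the multiples of $\delta+1$ attains the first bound in (\ref{compare}). That maximizer is separated, so Theorem \ref{thm3} makes the value exact for bounded scalar labels. The third row follows from (\ref{compare}) with $K$ formed by the $\lfloor\Lambda\rfloor$ largest batches, or by all batches if there are fewer. There the dependence on $\Lambda=p\ell$, and hence on the width, drops from linear to logarithmic.

Saturation matters even for equal batches. The \textit{Letters} baseline of \cite{wang} has $p=736$ and about $34$ batches. The right side of (\ref{old}) is then $736\,\ell\cdot\frac12b\bar Y^2$, whereas Theorem \ref{thm1} with $T=34$ gives less than $34\cdot\frac12b\bar Y^2$.

\section{Conclusion}

The product of batch size and log-determinant in the regret bound of forward regularization can be replaced by the coverage function of the schedule. (1) On batch streams this gives the exact minimax regret, and -F attains it. (2) Under arbitrary known delays, -LF attains the same formula, which is the exact minimax regret under the second-moment condition. (3) The leading constant remains asymptotically sharp when the budget comes from a mean-square bound on the features. We leave open the exact value for bounded scalar labels on general schedules, and whether the constant $1$ can be attained without knowing the schedule.

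\section*{Supplemental Materials}
\setcounter{subsection}{0}

\subsection{Lemmas \ref{lem1} and \ref{lem2}}

\noindent\textbf{\textit{Proof of Lemma \ref{lem1}.}}
At $u^*$, the derivative of the objective in (\ref{phi}) with respect to $u_t$ is $\sum_{i:t\in I_i}w_i$. The largest derivative is $\tau>0$, so the budget is exhausted. If a slot with $u_t^*>0$ had a smaller derivative, moving a little mass from it to a slot with derivative $\tau$ would increase the objective. This proves (\ref{kkt}). It follows that
\[
\tau\Lambda=\sum_tu_t^*\sum_{i:t\in I_i}w_i=\sum_iw_iu^*(I_i)=-\sum_iw_i\ln w_i.
\]
Together with $\Phi(\Lambda)=\sum_i(1-w_i)$, this gives (\ref{dual}). On a batch stream, $b_te^{-u_t^*}\leqslant\tau$ for all $t$, with equality when $u_t^*>0$. This gives (\ref{water}). \hfill$\blacksquare$

\medskip
\noindent\textbf{\textit{Proof of Lemma \ref{lem2}.}}
Write $A_+=A+D^\top D$. For any $Z\in\R^{b\times m}$, completing the square shows that $J(\beta)+\|D\beta-Z\|^2$ is minimized at $\bar\beta+A_+^{-1}D^\top(Z-D\bar\beta)$, with value
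\[
\min J+\langle Z-D\bar\beta,(I-H)(Z-D\bar\beta)\rangle.
\]
Taking $Z=Y$ gives (\ref{incr}). Put $\Delta=Y-\tilde Y$ and $G=\tilde Y-D\bar\beta$. Taking $Z=\tilde Y$ gives $Y-\hat Y=\Delta+(I-H)G$. Hence
\begin{align*}
\|\hat Y-Y\|^2-(\min J_+-\min J)
&=\|\Delta+(I-H)G\|^2-\langle\Delta+G,(I-H)(\Delta+G)\rangle\\
&=\langle\Delta,H\Delta\rangle-\langle G,H(I-H)G\rangle.
\end{align*}
By the Woodbury identity, $I-H=(I+DA^{-1}D^\top)^{-1}$. Its eigenvalues lie in $(0,1]$, and their product is $\det A/\det A_+=e^{-v}$. Each of them is therefore at least $e^{-v}$. Thus $H(I-H)\succeq0$ and $H\preceq(1-e^{-v})I$, which proves (\ref{step}). \hfill$\blacksquare$

\subsection{Theorem \ref{thm1}}

\noindent\textbf{\textit{Proof.}}
In slot $t$, apply Lemma \ref{lem2} to $J(\beta)=\lambda\|\beta\|^2+\sum_{s<t}\|D_s\beta-Y_s\|^2$. Let $v_t\geqslant0$ be the increment of the log-determinant, so that $\sum_tv_t=\Lambda_T$. The minima in (\ref{step}) telescope, and $\|Y_t-\tilde Y_t\|^2\leqslant b_t\bar Y^2$. Therefore
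\[
2\Reg\leqslant\bar Y^2\sum_tb_t(1-e^{-v_t})\leqslant\bar Y^2\Phi(\Lambda_T).
\]
For equal sizes, Jensen's inequality shows that the uniform vector attains (\ref{phi}). \hfill$\blacksquare$

\subsection{Theorem \ref{thm2}}

\noindent\textbf{\textit{Proof.}}
Call the pool and each outstanding loan an \emph{account}. An account with mass $\mu$ and statistics $(A,S)$ carries the quadratic
\[
J(\beta)=\tr(\beta^\top A\beta)-2\langle S,\beta\rangle+c.
\]
The constant $c$ is used only in the analysis. It starts at $0$, is split and merged like $A$ and $S$, and gains $\|y_i\|^2$ when label $i$ is added. An account of positive mass has $A\succ0$, and an account of mass zero has $J=0$. Summing over the accounts of positive mass, define
\[
P=\sum\min J,\qquad Q=\sum\mu\ln\det\frac{\tau A}{\mu\lambda}.
\]
Initially $P=Q=0$. The algorithm performs three kinds of operations.

\emph{Lending.} One account is divided into two proportional parts. Both $P$ and $Q$ are unchanged.

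\emph{Adding a label.} The quadratic of loan $i$ gains $\|\beta^\top x_i-y_i\|^2$. Let $\delta_i$ be the increase of its minimum, and let
\[
v_i=\ln\det(A_i+x_ix_i^\top)-\ln\det A_i.
\]
Then $P$ increases by $\delta_i$ and $Q$ by $w_iv_i$. The loan has not changed since $\hat y_i$ was computed, so Lemma \ref{lem2} with $D=x_i^\top$ gives
\begin{equation}\label{loan}
\|\hat y_i-y_i\|^2\leqslant\delta_i+(1-e^{-v_i})\|y_i-\tilde y_i\|^2.
\end{equation}

\emph{Merging.} The updated loan is added to the pool. Since $\min(J+J')\geqslant\min J+\min J'$, the potential $P$ does not decrease. Concavity of $\ln\det$ gives
\[
(\mu+\mu')\ln\det\frac{A+A'}{\mu+\mu'}\geqslant\mu\ln\det\frac A\mu+\mu'\ln\det\frac{A'}{\mu'},
\]
so $Q$ does not decrease either. Merging into an empty pool changes neither potential.

After slot $T$ only the pool remains. It has mass $\tau$ and quadratic $J_T(\beta)=\lambda\|\beta\|^2+\sum_i\|\beta^\top x_i-y_i\|^2$. The final potentials are $P=\min J_T$ and $Q=\tau\Lambda_T$. Hence
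\[
\sum_i\delta_i\leqslant\min J_T,\qquad\sum_iw_iv_i\leqslant\tau\Lambda_T.
\]
Summing (\ref{loan}) and applying (\ref{tangent}) now give, on every stream,
\[
2\Reg\leqslant\sum_i(1-e^{-v_i})\|y_i-\tilde y_i\|^2,\qquad
\sum_i(1-e^{-v_i})\leqslant\tau\Lambda_T+\sum_i\psi(w_i).
\]
Under (B), this is (\ref{general}). Under (M), note that $v_i\geqslant0$ is $\mathcal F_{s_i}$-measurable, and condition the $i$-th term on $\mathcal F_{s_i}$. The statement for the optimal shares follows from (\ref{dual}). \hfill$\blacksquare$

\subsection{Theorem \ref{thm3}}

\noindent\textbf{\textit{Proof.}}
We use only the first output coordinate and set the others to zero, so assume $m=1$. Let $C_t=\{i:t\in I_i\}$. Let $u$ be any separated vector such that $C_t\neq\emptyset$ whenever $u_t>0$, and call those slots \emph{active}. A separated maximizer has this property by (\ref{kkt}). The sets $C_t$ of active slots are disjoint. Samples outside them receive $x_i=0$ and $y_i=0$. Write $U_t=u_1+\dots+u_t$.

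Process the active slots in increasing order. At slot $t$, let $A$ and $\bar\beta$ be the regularized Gram matrix and the ridge solution of the earlier active groups. Take two orthogonal eigenvectors of $A$ for its two smallest eigenvalues $\alpha_1\leqslant\alpha_2$. Their span contains a nonzero vector $x^{(t)}$ orthogonal to $\bar\beta$. Scale it so that
\[
|C_t|\,(x^{(t)})^\top A^{-1}x^{(t)}=e^{u_t}-1.
\]
Every sample of $C_t$ receives the feature $x^{(t)}$ and the label $\epsilon_t\bar Y$, where the $\epsilon_t$ are independent uniform signs. The determinant is multiplied by $e^{u_t}$, so $\Lambda_T=\sum_tu_t$.

\emph{The learner.} The samples of $C_t$ are predicted by slot $t$, and their labels arrive no earlier than the end of slot $t$. A sample of a later active group has an interval that contains a later slot but not $t$, so it appears after slot $t$. Thus $\epsilon_t$ is independent of the predictions on $C_t$. Their expected total squared error is at least $|C_t|\bar Y^2$.

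\emph{The expert.} Apply (\ref{incr}) to the block $C_t$. Here $D\bar\beta=0$, and $H$ has rank one with the all-ones vector as eigenvector. Since $\det(I-H)=e^{-u_t}$, the offline minimum increases by exactly $|C_t|\bar Y^2e^{-u_t}$. Therefore
\begin{equation}\label{blocks}
2\E\Reg\geqslant\bar Y^2\sum_t|C_t|(1-e^{-u_t})=\bar Y^2\sum_i(1-e^{-u(I_i)}).
\end{equation}
For a separated maximizer, the right side is $\bar Y^2\Phi(\Lambda)$. On batch streams, Theorem \ref{thm1} and the concavity and monotonicity of $\Phi$ give the matching upper bound for -F.

For later use we also bound the features. All eigenvalues of $A$ are at least $\lambda$, so $\lambda\alpha_2^{p-1}\leqslant\det A=\lambda^pe^{U_{t-1}}$. Moreover, $(x^{(t)})^\top A^{-1}x^{(t)}\geqslant\|x^{(t)}\|^2/\alpha_2$. Hence
\begin{equation}\label{norm}
|C_t|\,\|x^{(t)}\|^2\leqslant\lambda(e^{u_t}-1)\,e^{U_{t-1}/(p-1)}.
\end{equation}
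\hfill$\blacksquare$

\subsection{Theorem \ref{thm4}}

\noindent\textbf{\textit{Proof.}}
The upper bounds are Theorem \ref{thm2}. We prove both lower bounds together. Under (M), put $\varphi(\xi)=\xi$ and $\gamma=1$. Under (B), put $\varphi(\xi)=\xi/\|\xi\|$ and $\gamma=\gamma_m$. In either case, for $\xi\sim\mathcal N(0,I/m)$,
\[
\E\varphi(\xi)=0,\qquad\E\|\varphi(\xi)\|^2=1,\qquad\E\langle\varphi(\xi),\xi\rangle=\sqrt\gamma.
\]

\emph{A Gaussian identity.} Let $W$ be a Brownian motion in $\R^m$ with $W(1)\sim\mathcal N(0,I/m)$, and let $M(a)=W(1-e^{-a})$. The process $M$ has independent increments, and $\E\|M(a')-M(a)\|^2=e^{-a}-e^{-a'}$ for $a\leqslant a'$. Given $0\leqslant a<a'\leqslant L$, define
\begin{equation}\label{gcx}
g=1-e^{a-a'},\qquad c=\sqrt{ge^{a}},\qquad\xi=\frac{M(a')-M(a)}{\sqrt{ge^{-a}}}.
\end{equation}
Then $\xi\sim\mathcal N(0,I/m)$ is independent of the path up to $a$, and $c\,\E\langle\varphi(\xi),M(L)-M(a)\rangle=g\sqrt\gamma$. Expanding the square gives
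\begin{equation}\label{gauss}
\E\big\|\varphi(\xi)-\sqrt\gamma\,c\,(M(L)-M(a))\big\|^2
=1-2\gamma g+\gamma c^2(e^{-a}-e^{-L})
=1-\gamma g-\gamma c^2e^{-L}.
\end{equation}

\emph{The stream.} Take $u^*$, $w_i$, and $\tau$ from Lemma \ref{lem1}. Let $U_t=u_1^*+\dots+u_t^*$, $a_i=U_{s_i-1}$, and $a_i'=U_{r_i}$. If $a_i=a_i'$, set $g_i$, $c_i$, $x_i$, $\tilde y_i$, and $y_i$ to zero. Otherwise call $i$ \emph{active}, and define $g_i,c_i,\xi_i$ by (\ref{gcx}) from $(a_i,a_i')$. With $\mathbf e_1$ the first basis vector, set
\[
x_i=c_i\sqrt{\lambda/\tau}\;\mathbf e_1,\qquad
\tilde y_i=\bar Y\sqrt\gamma\,c_iM(a_i),\qquad
y_i=\tilde y_i+\bar Y\varphi(\xi_i).
\]
In both cases $g_i=1-w_i$, so $\sum_ig_i=\Phi(\Lambda)$.

\emph{The budget.} Since $w_ie^{a_i'}=e^{a_i}$, we have $c_i^2=w_i(e^{a_i'}-e^{a_i})$. Exchanging the sums and using (\ref{kkt}),
\begin{equation}\label{energy}
\sum_ic_i^2=\sum_t(e^{U_t}-e^{U_{t-1}})\sum_{i:t\in I_i}w_i=\tau(e^\Lambda-1).
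\end{equation}
The features are deterministic, and $\Lambda_T=\ln(1+\sum_ic_i^2/\tau)=\Lambda$.

\emph{The learner.} Before predicting in slot $t$, the learner has seen the guesses with $s_j\leqslant t$ and the labels with $r_j<t$. All of these depend only on the path of $M$ up to $U_{t-1}$. For an active sample, $\xi_i$ is therefore independent of $\mathcal F_{s_i}$. The required label condition holds, and $\E\|\hat y_i-y_i\|^2\geqslant\bar Y^2$.

\emph{The expert.} Bound the offline minimum by the value at $\beta^\circ=\bar Y\sqrt{\gamma\tau/\lambda}\;\mathbf e_1M(\Lambda)^\top$. For an active sample, (\ref{gauss}) with $L=\Lambda$ gives
\[
\E\|y_i-(\beta^\circ)^\top x_i\|^2=\bar Y^2(1-\gamma g_i-\gamma c_i^2e^{-\Lambda}).
\]
Inactive samples cost the expert nothing. By (\ref{energy}), the penalty is
\[
\lambda\E\|\beta^\circ\|^2=\gamma\bar Y^2\tau(1-e^{-\Lambda})=\gamma\bar Y^2e^{-\Lambda}\sum_ic_i^2.
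\]
It cancels the last terms of the losses exactly. Hence $2\E\Reg\geqslant\gamma\bar Y^2\sum_ig_i=\gamma\bar Y^2\Phi(\Lambda)$. \hfill$\blacksquare$

\subsection{Theorem \ref{thm5}}

\noindent\textbf{\textit{Proof.}}
The upper bound follows from Theorem \ref{thm2} and $\E\Lambda_T\leqslant p\ell$. For the lower bound, we spread the previous construction over $q=p-m$ coordinates and use the remaining $m$ coordinates to cancel the guesses. Keep $\varphi$ and $\gamma$ as above. Put $L=\ell-\ln\ell-1$ and $U=(q-1)L$. The assumption $\varepsilon<1$ gives $q\geqslant2$ and $L>2$. Let $u^*$ attain $\Phi(U)$, and define $U_t$, $a_i$, and $a_i'$ from it as before.

\emph{Cutting the budget.} For a shift $\zeta\in[0,L)$, write
\[
a_i+\zeta=(j_i-1)L+o_i,\qquad j_i\in\{1,\dots,q\},\quad o_i\in[0,L).
\]
Set $v_i=\min\{a_i'-a_i,L-o_i\}$ and $g_i=1-e^{-v_i}$. Then
\[
g_i\geqslant(1-e^{-u^*(I_i)})(1-e^{-(L-o_i)}).
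\]
If $\zeta$ is uniform, so is $o_i$, and the last factor has mean at least $1-1/L$. We can therefore fix $\zeta$ such that
\[
\Gamma:=\sum_ig_i\geqslant(1-1/L)\,\Phi(U)>0.
\]

\emph{The stream.} Let $M_1,\dots,M_q$ be independent copies of $M$, and let $\rho=\sqrt{\Gamma/(\lambda p\ell)}$. Samples with $v_i=0$ receive $x_i=0$ and $y_i=0$. For the other samples, called active, define $c_i$ and $\xi_i$ by (\ref{gcx}) from the process $M_{j_i}$ and the pair $(o_i,o_i+v_i)$. Set
\[
x_i=\frac{c_i}{\rho}\begin{pmatrix}\mathbf e_{j_i}\\-M_{j_i}(o_i)\end{pmatrix}\in\R^{q+m},\qquad y_i=\bar Y\varphi(\xi_i).
\]
All guesses are zero. Since $\E\|M_j(o)\|^2\leqslant1$, $c_i^2\leqslant g_ie^L$, and $\ell\geqslant2$,
\[
\E\sum_i\|x_i\|^2\leqslant\frac{2\Gamma e^L}{\rho^2}=\frac2e\,\lambda pe^\ell\leqslant\lambda p(e^\ell-1)=np\bar D^2.
\]

\emph{The learner.} For $0\leqslant o\leqslant L$, place $M_j(o)$ at position $(j-1)L+o-\zeta$ on a common axis. The feature $x_i$ depends only on positions up to $a_i$. The label $y_i$ depends only on the increment between positions $a_i$ and $a_i+v_i\leqslant a_i'$. Hence $\mathcal F_t$ depends only on positions up to $U_{t-1}$, and $\xi_i$ is independent of $\mathcal F_{s_i}$. The label condition holds, and each active sample costs the learner at least $\bar Y^2$ in expectation.

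\emph{The expert.} Let $\beta^\circ$ be $\bar Y\sqrt\gamma\rho$ times the matrix whose rows are $M_1(L)^\top,\dots,M_q(L)^\top$, followed by the $m\times m$ identity. Then
\[
(\beta^\circ)^\top x_i=\bar Y\sqrt\gamma\,c_i\big(M_{j_i}(L)-M_{j_i}(o_i)\big).
\]
By (\ref{gauss}), its expected squared error on an active sample is at most $\bar Y^2(1-\gamma g_i)$. Its expected penalty is at most $\lambda\gamma\bar Y^2\rho^2p=\gamma\bar Y^2\Gamma/\ell$. Applying (\ref{scale}) with $c=U/(p\ell)$,
\begin{align*}
2\E\Reg\geqslant\gamma\bar Y^2\Big(1-\frac1\ell\Big)\Gamma
&\geqslant\gamma\bar Y^2\Big(1-\frac1\ell\Big)\Big(1-\frac{m+1}p\Big)\Big(1-\frac{2+\ln\ell}\ell\Big)\Phi(p\ell)\\
&\geqslant\gamma\bar Y^2(1-\varepsilon)\,\Phi(p\ell).
\end{align*}
\hfill$\blacksquare$

\subsection{Corollary \ref{cor2}}

\noindent\textbf{\textit{Proof.}}
If $\varepsilon\geqslant1$, the zero stream suffices, so assume $\varepsilon<1$. On a batch stream, (\ref{blocks}) and (\ref{norm}) hold for every $u\geqslant0$, with $|C_t|=b_t$. We set $x^{(t)}=0$ when $u_t=0$.

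(i) Let $u^*$ attain $\Phi(U)$ for $U=(p-1)(\ell-\ln\ell)$, and put $u_t=\min\{u_t^*,\ln\ell\}$. Then $e^{u_t}-1\leqslant\ell u_t$, and (\ref{norm}) gives
\[
\sum_i\|x_i\|^2\leqslant\lambda\ell\int_0^Ue^{a/(p-1)}\,da=\lambda(p-1)(e^\ell-\ell)\leqslant np\bar D^2.
\]
Moreover, $1-e^{-u_t}\geqslant(1-1/\ell)(1-e^{-u_t^*})$. By (\ref{blocks}) and (\ref{scale}),
\[
2\E\Reg\geqslant\bar Y^2\Big(1-\frac1\ell\Big)\Big(1-\frac1p\Big)\Big(1-\frac{\ln\ell}\ell\Big)\Phi(p\ell)\geqslant(1-\varepsilon)\bar Y^2\Phi(p\ell).
\]

(ii) Let $U=(p-1)(\ell-1-\ln(T\ell))$, which is positive because $\varepsilon<1$. Let $\tau_1$ be the level in (\ref{water}) for the budget $U$. Put $\tau_0=n/(T\ell)$, $\tau=\max\{\tau_0,\tau_1\}$, and $u_t=(\ln(b_t/\tau))_+$. Then $\sum_tu_t\leqslant U$ and $e^{u_t}-1\leqslant b_t/\tau$. By (\ref{norm}),
\[
\|x^{(t)}\|^2\leqslant\frac\lambda{\tau_0}e^{U/(p-1)}=\frac{\lambda e^{\ell-1}}n\leqslant\frac{\lambda(e^\ell-1)}n=\bar D^2,
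\]
so every entry is bounded by $\bar D$. By (\ref{blocks}), $2\E\Reg\geqslant\bar Y^2\sum_t(b_t-\tau)_+$.

If $\tau=\tau_0$, this sum is at least $n-T\tau_0=(1-1/\ell)n$, and $n\geqslant\Phi(p\ell)$. If $\tau=\tau_1$, it equals $\Phi(U)\geqslant\frac U{p\ell}\Phi(p\ell)$. In both cases it is at least $(1-\varepsilon)\Phi(p\ell)$. \hfill$\blacksquare$

\end{document}
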